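\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newtheorem{theorem}{Theorem}

\title{Spanning-Tree Initialization for Multi-way Matching:\\
a Counterexample and a Short Proof of the Corrected Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-way matching asks for mutually consistent bijections between $n$ sets of
$m$ elements. The main theorem of Tang and Jebara (2017) says that coordinate
ascent, started from a maximum spanning tree, solves a noisy version of this
problem if some spanning tree has little noise and every noise variance is at
most $1/3$. We show that the theorem is false as stated. We then give a short,
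elementary proof of two corrections. If one changes the edge weight that selects
the tree, the conclusion holds under all the original hypotheses, with the
original constants. If one keeps the algorithm, it holds with $1/3$ replaced by
$1/(2\ln m)$, and the constant $1/2$ in this bound is best possible.
\end{abstract}

\section{INTRODUCTION}

Suppose that $n$ sets contain the same $m$ items in unknown orders, as when the
same landmarks appear in several images. Multi-way matching is the task of
aligning all the sets from noisy pairwise similarities. Two sets can be aligned
by solving an assignment problem, but with more sets the best pairwise
alignments may contradict each other.

One approach is spectral relaxation \citep{pachauri}. Recovery guarantees under
uniform random corruption are known for spectral methods \citep{ling} and for
projected power iterations \citep{huroyan}. \citet{tang} instead allow each pair
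of sets its own noise level. They weight each pair by the score of its best
matching, align the sets along a maximum spanning tree (MST), and finish with
coordinate ascent. Their main result, Theorem~2 of that paper, asserts that this
procedure finds an optimum with high probability. We know of no later proof or
correction of it.

Our aim was to simplify the proof of that theorem, but \emph{the statement as
published is false}. A very noisy pair has a high-scoring matching by chance.
The tree therefore selects it, and coordinate ascent need not undo the error
(Theorem~\ref{thm:false}).

What we prove instead is Theorem~\ref{thm:true}. Part (a) keeps the noise model,
the hypotheses and the conclusion, and ranks the pairs by the sum of their
similarities, smallest first. Part (b) keeps the algorithm and lowers the noise
bound to its correct size. The sum in (a) estimates the noise level; building a
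tree from estimated noise levels is an existing idea, used for example by
\citet{li} with estimates from cycle consistency. The proof of (a) takes about a
page. It needs no counting of permutations, no conditioning, and no analysis of
the successive merges of the initialization.

\section{CONSISTENT MATCHING FROM NOISY SIMILARITIES}
\label{sec:model}

Let $\mathcal P_m$ be the set of $m\times m$ permutation matrices, and write
$[m]=\{1,\dots,m\}$ and $\langle B,C\rangle=\tr(B^\top C)$. The input consists
of $m\times m$ matrices $T_{ij}=T_{ji}^\top$, one for each edge of the complete
graph on $[n]$. The goal is to maximize
\begin{equation}\label{eq:obj}
\mathcal L(A_1,\dots,A_n)=\sum_{i\ne j}\tr(A_iT_{ij}A_j^\top)
=2\sum_{i<j}\langle A_i^\top A_j,T_{ij}\rangle
\end{equation}
over $A_1,\dots,A_n\in\mathcal P_m$. We have dropped the constant terms $i=j$.
Multiplying all the $A_i$ on the left by one permutation does not change
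$\mathcal L$, and we identify tuples related in this way.

The noise model of \citet{tang} starts from a planted tuple
$(\hat A_1,\dots,\hat A_n)$, variances $\eta_{ij}$, and independent standard
Gaussians $g_{ijpq}$. For $i<j$,
\begin{equation}\label{eq:model}
[T_{ij}]_{pq}=\begin{cases}
1-\eta_{ij}g_{ijpq}^2&\text{if }[\hat A_i^\top\hat A_j]_{pq}=1,\\
\eta_{ij}g_{ijpq}^2&\text{otherwise.}
\end{cases}
\end{equation}
By relabeling the elements of each set, we assume that every $\hat A_i=I$. The
first case of \eqref{eq:model} is then $p=q$. Their hypotheses, for a fixed
$\gamma>0$, are as follows.
\begin{itemize}
\item[(C1)] $20\ln m\le n\le m^\gamma$.
\item[(C2)] On every edge of some spanning tree,
$\eta_{ij}\le\beta:=\dfrac1{4(3+\gamma)\ln m+4}$.
\item[(C3)] On every edge, $\eta_{ij}\le\frac13$.
\end{itemize}
``With high probability'' means with probability $1-o(1)$ as $m\to\infty$.

\section{COORDINATE OPTIMIZATION FROM A SPANNING TREE}

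\subsection{The coordinate step}

Maximizing \eqref{eq:obj} over one matrix is the assignment problem
\begin{equation}\label{eq:update}
A_i\leftarrow\argmax_{P\in\mathcal P_m}\ \sum_{j\ne i}\langle P^\top A_j,T_{ij}\rangle .
\end{equation}
The explicit formula printed by \citet{tang} for this maximization has $T_{ij}$
transposed. We regard this as a misprint; our counterexample applies to both
formulas.

\subsection{The tree and its weights}

Algorithm~\ref{alg} is their Algorithm~1 with the edge weight $w$ left as a
parameter. They carry out line~2 by merging components one edge at a time. Each
merge multiplies a component on the left by a permutation that makes the new
edge optimal, which preserves $A_i^\top A_j$ on earlier edges.

\begin{algorithm}[ht]
\caption{Tree initialization and coordinate ascent with edge weight $w$}
\label{alg}
\begin{algorithmic}[1]
\STATE Find an MST of the complete graph on $[n]$ with weights $w(T_{ij})$.
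\STATE Choose $A_1,\dots,A_n$ so that, on each tree edge, $P=A_i^\top A_j$
maximizes $\langle P,T_{ij}\rangle$.
\STATE Apply \eqref{eq:update} at random indices $i$ until convergence.
\end{algorithmic}
\end{algorithm}

Define
\[
f(T)=\max_{P\in\mathcal P_m}\langle P,T\rangle,\qquad s(T)=\sum_{p,q}[T]_{pq}.
\]
The published algorithm uses $w=f$. We also consider $w=-s$.

The only fact about trees that we need is the classical \emph{exchange rule}: if
all edges of a connected spanning subgraph $H$ are strictly heavier than an edge
$e$, then no MST contains $e$. Indeed, deleting $e$ from a spanning tree leaves
two components, and an edge of $H$ rejoins them with greater weight.

\subsection{Analysis under noise}

\subsubsection{The published statement}

Theorem~2 of \citet{tang} states that, under (C1)--(C3), Algorithm~\ref{alg}
with $w=f$ maximizes $\mathcal L$ with high probability. The case $\eta_*=1/3$
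of the next result already refutes this.

\begin{theorem}\label{thm:false}
Fix $\gamma>0$ and $c>\frac12$, and let $c/\ln m\le\eta_*\le\frac13$. For all
large $m$ there are an integer $n$ and positive variances satisfying
\textup{(C1)--(C3)}, with $\max\eta_{ij}=\eta_*$, for which the following holds.
With high probability, Algorithm~\ref{alg} with $w=f$ returns a tuple whose
objective value is strictly below that of the planted tuple. This remains true
if the similarities are clipped to $[0,1]$.
\end{theorem}

We prove this in \S\ref{app:false}. The error in the published argument lies in
its upper bound on $f(T_{ij})$. It conditions on the number $k$ of rows that the
best matching gets wrong, and then gives $f(T_{ij})$ the law of
$m-k+\eta_{ij}(\chi^2_k-\chi^2_{m-k})$. That is the law for a fixed matching,
not for one chosen after seeing the noise. At $\eta_{ij}=1/3$ it leads to
$f(T_{ij})\le(2/3+o(1))m$, whereas in fact $f(T_{ij})\ge(1-o(1))m$ with high
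probability.

\subsubsection{The corrected statement}

\begin{theorem}\label{thm:true}
Fix $\gamma>0$ and assume \textup{(C1)--(C3)}. With high probability the planted
tuple is the unique maximizer of $\mathcal L$, and Algorithm~\ref{alg} returns
it in each of the following cases:
\begin{itemize}
\item[\textup{(a)}] $w=-s$;
\item[\textup{(b)}] $w=f$ and $\max\eta_{ij}\le1/(2\ln m)$.
\end{itemize}
\end{theorem}

By Theorem~\ref{thm:false}, the bound in (b) cannot be raised to $c/\ln m$ for
any $c>1/2$. Part (a) can also be read as a guarantee for the published
algorithm after preprocessing. Subtracting $(f(T_{ij})+s(T_{ij}))/m$ from every
entry of $T_{ij}$ changes no maximizer in \eqref{eq:obj} or in lines 2--3, and
turns the weight $f(T_{ij})$ into $-s(T_{ij})$.

The proof, in \S\ref{app:true}, keeps the three-step plan of \citet{tang} and
replaces the argument in each step.
\begin{enumerate}
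\item \emph{The tree avoids noisy edges.} One concentration estimate and the
exchange rule replace their conditional comparison of matching scores at every
merge.
\item \emph{Quiet edges are matched correctly.} The planted entry is the largest
in its row. This replaces their union bound over derangements.
\item \emph{The updates do not move.} We split the objective into $m$ groups of
matched elements and bound each group separately. This proves global optimality
as well. The published argument checks only single-coordinate moves and takes
the optimality of the planted tuple for granted.
\end{enumerate}
The third step subtracts row and column potentials, as in the Hungarian method
\citep{kuhn}. Comparing one group of matched elements at a time also appears in
\citet{wee}, for a geometric model. To estimate $f$ in Theorems~\ref{thm:false}
and~\ref{thm:true}(b) we use a greedy matching and the sum of the row maxima,
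both familiar from random assignment problems \citep{mordant,lifshits}. No result
of these papers is assumed.

\section{CONCLUSION}

In the model \eqref{eq:model}, the best matching score is a reliable measure of
noise for variances up to $1/(2\ln m)$. At any larger multiple of $1/\ln m$, one
edge can defeat the published algorithm. The sum of the similarities measures the
noise over the whole range, and with it the intended guarantee has a short
proof. That weight is suited to this model, and we make no claim for it on real
data. Our counterexample does not concern the noiseless theorems of
\citet{tang}, their second algorithm, or their experiments.

\appendix
\section*{SUPPLEMENTARY MATERIAL}

The proofs of the two theorems can be read independently. Throughout, $m$ is
sufficiently large. We use only these textbook facts about a standard Gaussian
$g$ and a sum $\chi^2_d$ of $d$ independent copies of $g^2$:
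\begin{gather}
\E e^{tg^2}=(1-2t)^{-1/2}\quad(t<\tfrac12),\label{eq:mgf}\\
\Pr[|\chi_d^2-d|>\delta d]\le2e^{-\delta^2d/8}\quad(0<\delta<1),\label{eq:conc}\\
\Pr[g^2\ge x]\le\Pr[\chi^2_2\ge x]=e^{-x/2}\quad(x\ge0),\label{eq:tail}\\
\Pr[g^2\ge x]\sim\sqrt{2/(\pi x)}\,e^{-x/2}\quad(x\to\infty).\label{eq:mills}
\end{gather}

\section{Proof of Theorem \ref{thm:false}}
\label{app:false}

\begin{proof}
Let $h=\lceil\ln^3m\rceil$ and $n=2h$. Split the vertices into
$U=\{1,\dots,h\}$ and $V=\{h+1,\dots,n\}$. Give variance $m^{-2}$ to the
\emph{internal} edges, those within $U$ or within $V$. Give variance $\eta_*$ to
the crossing edge $\{1,n\}$, and variance $\beta$ to all other crossing edges.
Since $m^{-2}\le\beta<1/(12\ln m)<\eta_*$, conditions (C1)--(C3) hold and the
largest variance is $\eta_*$.

\medskip\noindent\textbf{Typical noise.}
Write $g_{jipp}=g_{ijpp}$. With high probability, for all choices of the free
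indices,
\begin{equation}\label{eq:typical}
g_{ijpq}^2\le5\ln m,\qquad
\sum_{p}g_{ijpp}^2\ge\frac m2,\qquad
\sum_{j:\,\{i,j\}\text{ crossing}}g_{ijpp}^2\ge\frac h2 .
\end{equation}
Indeed, by \eqref{eq:tail} and \eqref{eq:conc}, the failure probability is at
most $n^2m^{-1/2}+2n^2e^{-m/32}+2nme^{-h/32}=o(1)$.

Call $\eta_{ij}g_{ijpq}^2$ the noise of an entry; under clipping the noise is
$\min\{1,\eta_{ij}g_{ijpq}^2\}$. In both versions, \eqref{eq:typical} bounds the
noise by $1/m$ on internal edges, by $2\ln m$ on $\{1,n\}$, and by $5/12$ on the
other crossing edges. On every crossing edge the noise is at least
$\beta g_{ijpq}^2$.

\medskip\noindent\textbf{The noisy edge has a high score.}
Fix $\theta$ with $1/(2c)<\theta<1$ and put $r=\lceil m^\theta\rceil$. By
\eqref{eq:mills}, each off-diagonal entry of $T_{1n}$ is at least $1$ with
probability at least $m^{-1/(2c)-o(1)}$. Match rows $1,\dots,m-r$ in turn, each
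to an unused column in which it has an off-diagonal entry at least $1$. Each row
has at least $r$ columns to try and is independent of the earlier rows. So the
procedure fails with probability at most
$m\exp(-m^{\theta-1/(2c)-o(1)})=o(1)$.

Assume from now on that it succeeds and that \eqref{eq:typical} holds.
Completing the matching arbitrarily gives
\begin{equation}\label{eq:high}
f(T_{1n})\ge m-r-2r\ln m>m-\beta m/2 .
\end{equation}

\medskip\noindent\textbf{The initialization is wrong.}
On every edge except $\{1,n\}$, all noise is below $1/2$. There $I$ is the unique
best matching, and $f$ equals the trace. Internal edges have trace at least
$m-1$, while all crossing edges have trace at most $m-\beta m/2<m-1$. Hence
\eqref{eq:high} has two consequences. First, $I$ is not a best matching for
$T_{1n}$. Second, the internal edges together with $\{1,n\}$ are strictly heavier
than all other edges. By the exchange rule, the MST consists of $\{1,n\}$ and
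spanning trees of $U$ and $V$. Line~2 therefore produces
\[
A_i=I\quad(i\in U),\qquad A_j=Q\quad(j\in V),\qquad\text{for some }Q\ne I .
\]

\medskip\noindent\textbf{The updates do not move.}
Take $i\in U$; the case $i\in V$ is the same after multiplying the tuple on the
left by $Q^\top$. Put $B_i=\sum_{j\in U\setminus\{i\}}T_{ij}$ and
$C_i=\sum_{j\in V}T_{ij}$. The update \eqref{eq:update} maximizes
\[
\langle P^\top,B_i\rangle+\langle P^\top Q,C_i\rangle .
\]
Each diagonal entry of $B_i$ exceeds each off-diagonal entry by at least
$(h-1)(1-2/m)\ge h-2$. The total noise in an entry of $C_i$ is at most
$5h/12+2\ln m<h/2$, and on the diagonal it is at least $\beta h/2$. Thus
\begin{equation}\label{eq:C}
0\le[C_i]_{pq}<h/2<[C_i]_{pp}\le h-\beta h/2\qquad(p\ne q).
\end{equation}
Suppose $P^\top$ differs from $I$ in $k\ge1$ rows, so that $P^\top Q$ differs
from $Q$ in the same rows. Compared with $P=I$, the first term loses at least
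$k(h-2)$ and the second gains at most $k(h-\beta h/2)$. Since
$\beta h\to\infty$, the unique maximizer is $P=I$. The same bounds hold for
$B_i^\top$ and $C_i^\top$, so the transposed update does not move either.

The algorithm thus returns its initial tuple. By \eqref{eq:C},
\[
\mathcal L(I,\dots,I)-\mathcal L(A_1,\dots,A_n)
=2\sum_{i\in U}\langle I-Q,C_i\rangle>0 .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:true}}
\label{app:true}

Put $\alpha=1/((4\gamma+6)\ln m)$. Since
$\beta/\alpha\le(4\gamma+6)/(4\gamma+12)<1$, we can fix $\varepsilon\in(0,1)$,
depending only on $\gamma$, with $(1+\varepsilon)\beta<(1-\varepsilon)\alpha$.

\begin{proof}[Proof of optimality and of part \textup{(a)}]
\textbf{Step 1: the tree avoids noisy edges.}
By \eqref{eq:model},
\[
s(T_{ij})-m=\eta_{ij}\Big(\sum_{p\ne q}g_{ijpq}^2-\sum_pg_{ijpp}^2\Big).
\]
The two sums have $m^2-m$ and $m$ terms, and there are at most $m^{2\gamma}$
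edges. So \eqref{eq:conc} with $\delta=\varepsilon/2$ shows that, with high
probability, every edge satisfies
\begin{equation}\label{eq:estimate}
(1-\varepsilon)m^2\eta_{ij}\le s(T_{ij})-m\le(1+\varepsilon)m^2\eta_{ij}.
\end{equation}
Then each edge of variance at most $\beta$ is strictly heavier than each edge of
variance above $\alpha$. By (C2) and the exchange rule, all MST edges have
variance at most $\alpha$.

\medskip\noindent\textbf{Step 2: quiet edges are matched correctly.}
If $\eta_{ij}\le\alpha$ and $q\ne p$, then \eqref{eq:tail} gives
\[
\Pr\big[[T_{ij}]_{pq}\ge[T_{ij}]_{pp}\big]=\Pr[\eta_{ij}\chi_2^2\ge1]
\le e^{-1/(2\alpha)}=m^{-2\gamma-3}.
\]
There are at most $m^{2\gamma+2}$ choices of $(i,j,p,q)$. With probability at
least $1-1/m$, therefore, every row of every such matrix has its strict maximum
on the diagonal, and $I$ is the unique best matching. Together with Step~1, this
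shows that line~2 produces the planted tuple.

\medskip\noindent\textbf{Step 3: the planted tuple is the unique optimum.}
For $x\in[m]^n$ define
\[
X(x)=\sum_{i<j}X_{ij}(x),\qquad
X_{ij}(x)=[T_{ij}]_{x_ix_j}-\tfrac12[T_{ij}]_{x_ix_i}-\tfrac12[T_{ij}]_{x_jx_j}.
\]
Given any tuple $(A_1,\dots,A_n)$, let $x^a_i$ be the column of the $1$ in row
$a$ of $A_i$. For each $i$, the map $a\mapsto x_i^a$ is a bijection of $[m]$, so
\[
\mathcal L(A_1,\dots,A_n)-\mathcal L(I,\dots,I)=2\sum_{a=1}^mX(x^a).
\]
A constant vector has $X=0$, and all the $x^a$ are constant only for the planted
tuple. It suffices to show that, with high probability, $X(x)<0$ for every
nonconstant $x$.

Fix $x$. The terms $X_{ij}(x)$ are independent, and they vanish when $x_i=x_j$.
Every other term has the form
$\eta_{ij}(g_1^2+\frac12g_2^2+\frac12g_3^2)-1$ with independent standard
Gaussians. For such a term, (C3) and \eqref{eq:mgf} give
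\[
\E e^{\frac35X_{ij}(x)}\le e^{-3/5}(3/5)^{-1/2}(4/5)^{-1}<0.886<e^{-0.12}.
\]
By Markov's inequality, $\Pr[X(x)\ge0]\le e^{-0.12D}$, where $D$ is the number
of pairs $i<j$ with $x_i\ne x_j$.

Suppose the most frequent value of $x$ occurs $n-k$ times, with $k\ge1$. By
(C1), the number of such vectors is at most
$n^km^{k+1}\le n^ke^{0.05n(k+1)}$. We have $D\ge k(n-k)$. We also have
$D\ge kn/2$, because each coordinate differs from at least $k$ others. For
$n\ge100$, using the first bound when $k<10$ and the second otherwise,
\[
0.12D-0.05n(k+1)\ge\begin{cases}
(0.108-0.1)\,nk&\text{if }k<10,\\
(0.06-0.055)\,nk&\text{if }k\ge10.
\end{cases}
\]
The probability that some nonconstant $x$ has $X(x)\ge0$ is thus at most
$\sum_{k\ge1}(ne^{-n/200})^k$, which tends to $0$ because $n\ge20\ln m$.

With high probability all three steps succeed. Line~2 then finds the unique
maximizer, and line~3 leaves it unchanged.
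\end{proof}

\begin{proof}[Proof of part \textup{(b)}]
The weight entered the preceding proof only through \eqref{eq:estimate}. It is
enough to show instead that, with high probability, every edge satisfies
\[
(1-\varepsilon)m\eta_{ij}\le m-f(T_{ij})\le(1+\varepsilon)m\eta_{ij}.
\]
Fix an edge and drop the indices $i,j$. We bound the failure probability by
$e^{-\Omega(m)}$, uniformly in $\eta$, which allows a union bound over the edges.

The upper bound follows from \eqref{eq:conc}, since
$f(T)\ge\tr T=m-\eta\sum_pg_{pp}^2$. For the lower bound, put
\[
R_p=\max_{q\ne p}g_{pq}^2-2\ln m,\qquad Y_p=\min\{g_{pp}^2,-R_p\}.
\]
The $Y_p$ are independent and identically distributed. Since $f(T)$ is at most
the sum of the row maxima and $1\ge2\eta\ln m$,
\[
m-f(T)\ge\sum_p\min\Big\{\eta g_{pp}^2,\ 1-\eta\max_{q\ne p}g_{pq}^2\Big\}
\ge\eta\sum_pY_p .
\]
Fix $\lambda\in(0,\frac12)$ so small that
$\rho:=e^{\lambda(1-\varepsilon)}(1+2\lambda)^{-1/2}<1$. This is possible
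because $\ln\rho=-\varepsilon\lambda+O(\lambda^2)$.

We have $\Pr[R_1>u]\le m\Pr[g^2>2\ln m+u]$. This tends to $0$ for each fixed
real $u$ by \eqref{eq:mills}, and it is at most $e^{-u/2}$ for $u\ge0$ by
\eqref{eq:tail}. Dominated convergence, with majorant
$\lambda e^{\lambda u}\min\{1,e^{-u/2}\}$, gives
\[
\E e^{\lambda R_1}=\int_{-\infty}^\infty\lambda e^{\lambda u}\Pr[R_1>u]\,du\to0 .
\]
Finally, $e^{-\lambda Y_1}\le e^{-\lambda g_{11}^2}+e^{\lambda R_1}$, so
Markov's inequality and \eqref{eq:mgf} yield
\[
\Pr\Big[\sum_pY_p\le(1-\varepsilon)m\Big]
\le\big(e^{\lambda(1-\varepsilon)}\E e^{-\lambda Y_1}\big)^m
\le(\rho+o(1))^m=e^{-\Omega(m)}.\qedhere
\]
\end{proof}

\end{document}
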